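# SORTING ON AN ADDITIVE LINEAR COST: A 1/log N SPEED LAW FOR GAUSSIAN SEQUENTIAL MONTE CARLO MINIMIZATION ON THE LINE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A sequential Monte Carlo minimization (SMCM) algorithm selects particles by the cost accumulated along their ancestral paths. We ask how fast such an algorithm can chase a distant minimizer. We consider a scalar state, Gaussian propagation, an additive cost with linear marginal terms, and selection of the best $N$ out of $bN$ particles, with $b\ge2$ fixed. We prove that the particle cloud has a deterministic speed $v_N$ and that $1-v_N/v\sim a^{3/2}/(18\log N)$. Here $v$ is the infinite-population speed and $-a$ is the largest zero of the Airy function. Selection by the current marginal cost alone is known to give a loss of order $(\log N)^{-2}$, so accumulating the cost changes the exponent of the Brunet–Derrida law. As an application, we obtain the critical speed for acquiring a distant target in uniform motion.

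## 1. INTRODUCTION

Suppose that the minimizer of a marginal cost $c(x,y_k)$ moves with the discrete time $k$ and is to be located by a cloud of particles. The SMCM methodology [7, 9] propagates the particles at random and favors those whose paths have a low overall cost. The basic example in [7] is additive,

$$C_k=C_{k-1}+c(x_k,y_k).\tag{1}$$

Míguez [7] showed that a badly initialized cloud approaches the moving minimizer if the propagation kernels are wide enough and the particles numerous enough; see also [8]. Convergence to minimizers of the overall cost, on a fixed horizon and as the population grows, is studied in [10]. These results leave open how fast a given population can travel, and whether the memory in (1) helps or hinders it.

Without memory, the answer is known. A linear marginal cost and selection by sorting give the branching random walk in which the $N$ rightmost particles are kept. Brunet and Derrida [2] predicted, and Bérard and Gouéré [1] proved, that its speed falls short of the limiting one by an amount of order $(\log N)^{-2}$. Maillard [3] obtained finer results for the Brownian version, Pain [11] treated selection by distance to the leader, and Mallein [6] found other exponents for heavy-tailed walks. In all these models, particles are ranked by their current position.

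In this paper they are ranked by the sum of their ancestors' positions, as (1) prescribes for a linear marginal cost. For scalar Gaussian propagation and selection by sorting, we show that the loss of speed is of order $1/\log N$ and we find its exact constant. We are not aware of an earlier prediction of this law. The monotone couplings used in [1] do not apply, because a particle with a good position may have a poor rank. We compare each surviving path instead with relatives that give up future position to lower their present cost.

Section 2 describes the algorithm. Section 3 contains the results, Section 4 applies them to target acquisition, and Section 5 concludes. The proofs are in the appendices.

## 2. SEQUENTIAL MONTE CARLO MINIMIZATION WITH SORTING

Fix an integer $b\ge2$ and $\sigma>0$. We replace the random selection step of [7] by sorting, in the spirit of the simplified algorithms of [13].

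1. **Initialization.** Place $N$ *survivors* at arbitrary fixed points of $\mathbb R$, with zero costs.

2. **Recursive step.**

   (a) **Propagation.** Each survivor has $b$ children. A child's position is that of its parent plus an independent centered Gaussian step of variance $\sigma^2$. Its cost is given by (1).

   (b) **Selection.** The $N$ children with the lowest costs are the new survivors.

Until Section 4, the marginal cost is linear: $c(x,y)=y-x$. This agrees with the cost $|y-x|$ as long as the cloud lies to the left of the minimizer. The observations $y_k$ then have no effect on the ranking, and the algorithm keeps the largest values of $x_1+\dots+x_k$.

For the analysis, we let discarded particles keep reproducing, although their descendants never compete. The algorithm is thereby embedded in $N$ independent branching random walks. The words *particle* and *descendant* refer to these full trees, and a *line* is a path of descent in them.

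## 3. SPEED OF THE PARTICLE CLOUD

### 3.1 Preliminary definitions and results

Let $-a=-2.3381\ldots$ be the largest zero of the Airy function Ai, and set

$$L=\log N,\quad \beta=2\log b,\quad v=\sigma\sqrt\beta,\quad \kappa=\frac{2a^3}{27},\quad \ell=(24\kappa L^2)^{1/4}.$$

Choose integers $\tau\sim\ell^3/(\beta\kappa)$ such that every fixed positive integer divides $\tau$ for large $N$. Then

$$\frac{\ell\tau}{16}\sim\frac{3L^2}{2\beta},\qquad \frac{\ell}{\tau}\sim\frac{\beta a^{3/2}}{18L}.\tag{2}$$

Generation $k$ is assigned the *grid time* $k/\tau$. Along a line, define

$$Z_k=\frac{\sqrt\beta}{\sigma}(x_k-vk),\qquad X(t)=\frac{Z_{\lceil t\tau\rceil}}{\ell},\qquad Y(t)=\int_0^tX(r)\,dr .$$

We write $X_u,Y_u$ for the values at a particle $u$, and $\mathcal F_s$ for the history of the trees up to time $s$. Let $B(t)$ be the smallest value of $Y$ among the survivors at the grid time $t$. The selection rule has the following consequence.

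**(S)** *A line issued from a survivor consists of survivors for as long as it satisfies $Y>B$ at the subsequent grid times.*

An event holds *with high probability* (w.h.p.) if its complement has probability at most $e^{-c\ell}$ for large $N$. The constant $c>0$ may depend on fixed parameters, but not on the location of the event in time. A number of such events that is polynomial in $\ell$ hold simultaneously w.h.p.

**Proposition 1** *(i) Let $k_0=\lfloor\log_bN\rfloor+1$. Suppose that, during $3k_0$ consecutive generations, all steps of $X$ from a survivor to a child have modulus at most $D$. Then the survivors in the last of these generations differ by at most $CDk_0$ in $X$ and $CDk_0^2/\tau$ in $Y$, where $C$ is an absolute constant.*

*(ii) There is a constant $v_N$, independent of the initialization, such that $x_k/k\to v_N$ almost surely and in $L^1$, uniformly over the $bN$ particles generated at step $k$.*

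The proof is in Appendix A. Since $\ell^2$ is proportional to $L$, there is an integer $D_0=D_0(b)$ such that, in any time window of polynomial length, w.h.p. all the steps in (i) are bounded by $D_0$. At grid times $t\ge1$ the survivors therefore have, w.h.p.,

$$\text{spread }O(\ell^2)\text{ in }X\quad\text{and}\quad\text{spread }O(\ell)\text{ in }Y.\tag{3}$$

Next, fix $0<\eta\le1/10$ with $1/\eta$ an integer, and put $h=\eta^3/2$. The intervals $I=(ih,(i+1)h]$ are called *blocks*. The *depth* of a line on $I$ is

$$d_I=\max_IX-\frac1h\int_IX .$$

For $t\in I$, let $m(t)$ be the smallest element of $\{\eta,2\eta,\dots,1/\eta\}$ that is at least $d_I$, or $1/\eta$ if there is none. The *potential* of an infinite line is

$$P(s)=\sup_{t\ge s}\Big\{X(t)+\int_s^t(m^{-2}-\eta)\Big\}.$$

It follows from the definitions that

$$X(s)\le P(s),\qquad P(t)\le P(s)-\int_s^t(m^{-2}-\eta)\quad(s\le t).\tag{4}$$

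Since $m\le d_I+\eta$, we also have, on each block $I=(t,t+h]$,

$$\frac1h\int_IX\le P(t)-m+2\eta.\tag{5}$$

**Proposition 2** *Let $N$ be large and let $u$ be a particle at the grid time $s$. Given $\mathcal F_s$, the probability that some line through $u$ has $P(s)\ge X_u+z$ is at most $\tau e^{-\ell(z-\eta)}$.*

This is proved in Appendix B. We also need a lower bound that describes what can be achieved with a given potential.

Let $s<T$ be grid times and $R\ge1$. A function $g\in C^1[s,T]$ is an *$R$-route of level $p$* if $g'$ is $R$-Lipschitz, $p-g'(s)\le R$, and some measurable *control* $w:[s,T]\to[1/R,R]$ satisfies

$$g'(t)\le p-w(t)-\int_s^t\big(w^{-2}+1/R\big),\qquad s\le t\le T.\tag{6}$$

Put $k^+=\lceil3(1+\eta)L/\beta\rceil$ and $T^+=T+k^+/\tau$, so that $T^+-T\to0$. A particle at time $s$ *completes* $g$ if it has more than $N$ descendants at time $T^+$ whose lines satisfy, at grid times,

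$$Y(t)-Y(s)\ge g(t)-g(s)+\frac1{\ell\tau},\qquad s<t\le T,\tag{7}$$

$$Y(t)-Y(s)\ge g(T)-g(s)+g'(T)(t-T)-\frac1{16}-\eta,\qquad T<t\le T^+.\tag{8}$$

**Proposition 3** *Fix $R$ and $\eta$. Let $g$ be an $R$-route of level $p$ on $[s,T]$, and let $u$ be a particle at time $s$ with $X_u\ge g'(s)-1/\ell$. Given $\mathcal F_s$, it completes $g$ with probability at least $\exp\{-\ell(p-X_u)_+-o(\ell)\}$. If $X_u\ge p+\eta$, it completes $g$ w.h.p. Both bounds are uniform in $s,T,g,p$ and $X_u$.*

The proof is in Appendix C. The last two propositions have the same exponential dependence on $X_u$. We can therefore combine them without knowing how the survivors are distributed.

**Proposition 4** *Fix $R$ and $\eta$. Let $g$ be an $R$-route of level $p$ starting at time $s$, with $g$ and $p$ both $\mathcal F_s$-measurable. The following holds w.h.p.: if a survivor $u$ at time $s$ has $X_u\ge g'(s)-1/\ell$ and lies on a line with $P(s)\ge p+3\eta$, then some survivor $u'$ at time $s$ with $Y_{u'}\ge Y_u$ completes $g$.*

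The short proof is in Appendix D.

### 3.2 The speed

**Theorem 1** *For the algorithm of Section 2, with linear marginal cost and fixed $b\ge2$ and $\sigma>0$,*

$$v_N=\sigma\sqrt{2\log b}\,\left(1-\frac{a^{3/2}+o(1)}{18\log N}\right)\qquad(N\to\infty).\tag{9}$$

Along survivors, $X(t)/t$ converges to $\nu_N=(\beta\tau/\ell)(v_N/v-1)$. By (2), the theorem is equivalent to $\nu_N\to-1$. The two inequalities are proved in Appendices E and F.

The mechanism is as follows. A family that travels at a mean distance $m$ below its potential loses potential at rate $m^{-2}$, so a large $m$ is best in the long run. However, relatives that spend their potential faster can temporarily gain $m^4/16$ in $Y$. A lead of $1/16$ lets their offspring fill all $N$ places. Selection thus eliminates families with $m>1$, and the cloud falls behind at rate $1$.

Several tools are borrowed. The many-to-one formula and the second moment method are standard [12]. The Airy estimate in Appendix B is classical, and was applied to time-inhomogeneous branching systems in [4, 5]. Reaching a contradiction from more than $N$ protected descendants is an idea used in [1]. The touching parabola of Appendix F is the usual device of viscosity solution theory.

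## 4. EXAMPLE: TARGET ACQUISITION

Consider the marginal cost $|y_k-x|$ and a target in uniform motion, $y_k=y_0+Ak$. Let $k_{\rm acq}$ be the first step at which the algorithm generates a particle with $x_k\ge y_k$. We use the same initialization and propagation noise for every $y_0$.

**Corollary 1** *Fix $N$ and let $y_0\to\infty$. If $A<v_N$, then $k_{\rm acq}/y_0\to1/(v_N-A)$ almost surely. If $A>v_N$, then $\mathrm{Prob}\{k_{\rm acq}=\infty\}\to1$.*

Indeed, the run coincides with the linear-cost run until acquisition. If $x_k^{\max}$ is the largest position generated by the latter at step $k$, then $k_{\rm acq}=\inf\{k:x_k^{\max}-Ak\ge y_0\}$. Both claims follow from Proposition 1(ii).

Now take $b=2$ and reset the costs to zero after each selection. The same argument applies to this memoryless algorithm. Its speed, by [1, Theorem 1], is

$$v_N^0=v\left(1-\frac{\pi^2+o(1)}{2\log^2N}\right).$$

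For large $N$, the interval $(v_N,v_N^0)$ is therefore nonempty. A target with a speed in this interval is acquired almost surely without memory. With the additive cost, it escapes with probability tending to one as $y_0\to\infty$.

For a target of speed $(1-\epsilon)v$ with $\epsilon\to0$, the threshold population sizes satisfy

$$\log N\sim\frac{a^{3/2}}{18\,\epsilon}\quad\text{(additive cost)},\qquad \log N\sim\frac{\pi}{\sqrt{2\epsilon}}\quad\text{(no memory)}.$$

These statements are asymptotic. The two leading corrections cross near $\log N=25$, so (9) should not be used as a numerical approximation for moderate $N$.

## 5. CONCLUSIONS

We have found the leading finite-population correction to the speed of a scalar SMCM algorithm with Gaussian propagation, sorting and an additive linear cost. Accumulating the cost leaves the limiting speed unchanged, but raises the relative loss from order $(\log N)^{-2}$ to $(0.1986\ldots+o(1))/\log N$. The analysis does not cover forgetting factors strictly between zero and one, the randomized selection rule simulated in [7], or the behavior of the cloud after acquisition.

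## A. PROOF OF PROPOSITION 1

**Part 1.** Take two survivors $u,u'$ in the last generation. Let $F(i)$ be the difference between the values of $\tau Y$ on their lines at generation $i$.

Suppose that $F>2Dk_0^2$ at generations $i+1,\dots,i+k_0$ of the given stretch. Consider the descendants of the generation-$i$ ancestor of $u$. As long as their steps are bounded by $D$, their values of $\tau Y$ stay within $Dk_0(k_0+1)$ of the line of $u$. They thus outrank the surviving line of $u'$, and by induction all of them survive. This is impossible, since $b^{k_0}>N$. The same argument applies to $-F$.

The second differences of $F$ are bounded by $2D$, so $F$ is within $9Dk_0^2$ of an affine function. By the previous paragraph, this function has modulus at most $11Dk_0^2$ at some point in the first third of the stretch and at some point in the last third. Its slope is therefore $O(Dk_0)$ and its values are $O(Dk_0^2)$. This proves (i).

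**Part 2.** Index the noise by generation, rank of the parent and number of the child. Cut time into stretches of $4k_0+1$ generations. Call a stretch a *renewal* if all its steps lie in $[-1,1]$, except that at its generation $3k_0+1$ the first child of the best survivor makes a step in $[H,H+1]$. Renewals occur independently and with positive probability.

By (i), if $H=H(N)$ is large, this child and its descendants outrank all other particles during the rest of the stretch. At its end, all survivors descend from that child. Their values of $(X,Y)$ relative to the best survivor depend only on the noise in the stretch.

The dynamics are invariant under common shifts of $X$ and of $Y$. Hence the displacements of the best survivor between ends of renewals form a stationary, one-dependent sequence whose law does not depend on the initialization. All displacements within such a cycle are bounded by a constant plus the sum of the largest step moduli of its generations. This bound is integrable, so the law of large numbers gives almost sure convergence. Bounding $|x_k|$ by the analogous sum gives uniform integrability of $x_k/k$. □

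## B. PROOF OF PROPOSITION 2

The steps of $Z$ are Gaussian with mean $-\beta$ and variance $\beta$. Let $S$ be a centered Gaussian walk with step variance $\beta$. Comparing densities gives the many-to-one formula: for a tree started at $Z_0=0$,

$$E\sum_{\text{lines of length }n}F(Z_1,\dots,Z_n)=E\big[e^{-S_n}F(S_1,\dots,S_n)\big].\tag{10}$$

**Part 1: one block.** Let $\bar S(t)=S_{\lceil t\tau\rceil}/\ell$ on $(0,h']$, where $h'>0$ is rational. Denote its mean by $\langle\bar S\rangle$, and fix $m>0$. We claim that

$$\mathrm{Prob}\{\max\bar S-\langle\bar S\rangle\le m\}\le e^{-\ell h'/m^2+o(\ell)}.\tag{11}$$

We also claim that for each $\epsilon\in(0,1)$ there is $R_1=R_1(m,\epsilon)$ such that, for each $h'$, each nonempty open interval $J\subset(-1,0)$ and large $N$,

$$\mathrm{Prob}\{-R_1\le\bar S\le\epsilon,\ \langle\bar S\rangle\ge-m,\ \bar S(h')\in J\}\ge e^{-\ell h'(m^{-2}+\epsilon)}.\tag{12}$$

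Embed $S/\ell$ in a standard Brownian motion $W$ on $[0,\Theta]$, where $\Theta=\beta h'\tau/\ell^2\sim h'\ell/\kappa$. Outside an event of probability $e^{-c\ell^{3/2}}$, we have $\max W\le\ell^2$, and $W$ oscillates by at most $\ell^{-1/4}$ between sampling times.

For $\zeta>0$, the lowest Dirichlet eigenvalue of $-\frac12\partial_z^2+\zeta z$ on $(0,\infty)$ is $\mathcal E(\zeta)=2^{-1/3}a\zeta^{2/3}$. Moreover [5, Lemma 2.3],

$$\sup_zE_z\big[e^{-\zeta\int_0^\Theta W};\ W\ge0\text{ on }[0,\Theta]\big]=e^{-\mathcal E(\zeta)\Theta+o(\Theta)}.$$

Take $\zeta=2\kappa/m^3$, so that $\mathcal E'(\zeta)=m$ and $\mathcal E(\zeta)-\zeta m=\kappa/m^2$.

For (11), round $\max W$ up to a multiple $z$ of $\epsilon$. There are polynomially many choices of $z$. On the event in question, $z-W$ is nonnegative and has mean at most $m+2\epsilon$. By Markov's inequality, each choice has probability at most $\exp\{-(\kappa/m^2-2\zeta\epsilon)\Theta+o(\Theta)\}$. Letting $\epsilon\to0$ proves (11).

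For (12), let $\varphi$ and $\mathcal E_1$ be the normalized Dirichlet ground state and eigenvalue of the same operator on $(0,R_1)$. As $R_1\to\infty$, $\mathcal E_1\to\mathcal E$. Concavity in $\zeta$ then gives $m_1:=\int z\varphi^2=\mathcal E_1'(\zeta)\to m$.

On paths that stay in $(0,R_1)$, the law of $V=\epsilon/2-W$ has density

$$\frac{\varphi(V_0)}{\varphi(V_\Theta)}\exp\Big\{-\mathcal E_1\Theta+\zeta\int_0^\Theta V\Big\}$$

with respect to the diffusion with drift $\varphi'/\varphi$. This diffusion is ergodic, with invariant density $\varphi^2$. With probability bounded below, its time average is $m_1+o(1)$ and its endpoint lies in any prescribed open subinterval. On that event the density is at least $\exp\{-(\mathcal E_1-\zeta m_1+o(1))\Theta\}$. Taking $R_1$ large proves (12).

**Part 2.** For the walk $\bar S$, the rounded depths of different blocks are independent and identically distributed. For large $N$ they satisfy

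$$E\,e^{\ell h(m^{-2}-\eta)}\le\tfrac12 .$$

Indeed, each value $m<1/\eta$ contributes $o(1)$ by (11), and the value $1/\eta$ contributes at most $e^{\ell h(\eta^2-\eta)}$.

For a descendant $u'$ of $u$ at a grid time $t\ge s$, put

$$V(u')=X_{u'}-X_u+\sum_{I\subset[s,t]}\int_I(m^{-2}-\eta).$$

For each $j\ge0$, there are at most $2h\tau$ grid times $t$ for which $[s,t]$ contains exactly $j$ blocks. Thus (10) gives

$$E\sum_{u'}e^{\ell V(u')}\le2h\tau\sum_{j\ge0}2^{-j}\le\tau.$$

Incomplete blocks contribute at most $2h\eta^{-2}=\eta$ to the potential. Hence $P(s)-X_u\le\eta+\sup_{u'}V(u')$ on every line through $u$, and Markov's inequality finishes the proof. □

## C. PROOF OF PROPOSITION 3

**Part 1: tubes.** Let $\mathcal N$ count the lines of length $n$ from one particle whose paths have a given property. Suppose that $\Lambda_j$ bounds the conditional mean number of counted lines through any particle of generation $j$. Splitting pairs of lines at their last common ancestor gives

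$$E\mathcal N^2\le\Lambda\,E\mathcal N,\qquad\Lambda=1+\sum_{j<n}\Lambda_j.\tag{13}$$

Let $\alpha_1,\dots,\alpha_n\in[-\beta,\beta]$ be monotone and let $r\ge1$. The corresponding *tube* consists of the lines with $|Z_j-Z_0-\sum_{i\le j}\alpha_i|\le r$ for all $j\le n$. Set

$$\Phi_j=-\sum_{i\le j}\Big(\alpha_i+\frac{\alpha_i^2}{2\beta}\Big).$$

Apply (10) and shift the Gaussian steps by $\alpha_i$. By summation by parts, the resulting weight is $e^{\Phi_n+O(r)}$ throughout the tube. A centered walk stays in $[-r,r]$ for $n$ steps with probability at least $ce^{-Cn/r^2}$. Therefore

$$E\mathcal N\ge e^{\Phi_n-O(r+n/r^2)},\qquad\Lambda_j\le e^{\Phi_n-\Phi_j+O(r)}.$$

The Paley–Zygmund inequality yields

$$\mathrm{Prob}\{\mathcal N\ge\tfrac12E\mathcal N\}\ge\exp\Big\{\min_{0\le j\le n}\Phi_j-O\big(r+n/r^2+\log n\big)\Big\},\tag{14}$$

with constants depending only on $b$.

**Part 2: completing the route.** Fix $0<\epsilon<1/(3R)$. We construct the required descendants in four phases.

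*Phase 1: reaching the level.* Put $r=\ell^{1/3}$ and $z=(p-X_u)_++2\epsilon\le R+2$. Require a first step of $Z$ of size at least $3r$. Follow it by a tube of radius $r$ with $n=\lceil\ell^{3/2}\rceil$ and $\alpha_i=z\ell/n$. By (14), such a line exists with probability at least $e^{-z\ell-o(\ell)}$.

During this phase $g'$ changes by $o(1/\ell)$, so $X\ge g'+1/\ell$ and (7) holds. At its end, $X\ge p+2\epsilon$.

*Phase 2: building a margin.* Use a tube with $\alpha_i=0$, $r=\epsilon\ell$ and $n=\lceil\epsilon^3\tau\rceil$. It is nonempty with probability at least $e^{-O(\epsilon\ell)}$. In it, $X\ge p+\epsilon\ge g'+\epsilon$, so the line gains a margin $\epsilon^4$ in (7).

*Phase 3: following the route.* Extend $w$ by $1$ beyond $T$, and cut the remaining time into intervals of a rational length $h'$. Let $w_i$ be the mean of $w$ on the $i$-th interval, rounded up to a multiple of $\epsilon$, and put $\lambda_i=w_i^{-2}+3\epsilon$. Choose $R_1$ so that (12) holds for all of the finitely many possible values of $w_i$. Then choose $h'$ with $R_1h'\le\epsilon^4$ and $(R^2+1)h'\le\epsilon$.

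Call a line *good* on the $i$-th interval if its displacement in $X$ from the start of the interval stays in $[-R_1,\epsilon]$, has mean at least $-w_i$, and ends in $(-\lambda_ih',-(\lambda_i-\epsilon)h')$. By (10) and (12), the number $\mathcal N$ of good lines from one particle has $E\mathcal N\ge e^{\epsilon h'\ell}\ge2$. By (10), we may take $\Lambda_j=e^{2\epsilon\ell}$ in (13), so that $\Lambda\le1/\rho$ with $\rho=e^{-2\epsilon\ell}/\tau$. Consequently,

$$E\big[1-(1-\rho)^{\mathcal N}\big]\ge\rho E\mathcal N-\tfrac12\rho^2E\mathcal N^2\ge\rho .$$

By backward induction, a line that is good on all the intervals exists with probability at least $\rho$, however many intervals there are.

By Jensen's inequality, $\lambda_i$ is at most the mean of $w^{-2}+1/R$ on the $i$-th interval. At its left endpoint $t_i$, such a line therefore satisfies

$$X(t_i)\ge p+\epsilon-\int_s^{t_i}(w^{-2}+1/R).$$

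By (6), $Y-g$ does not decrease over a full interval contained in $[s,T]$. Within an interval, $X\ge g'-R_1$, so $Y-g$ drops by at most $\epsilon^4$. Hence (7) persists.

Stop the construction at $T$, in whichever phase this falls. With probability at least $\exp\{-\ell(p-X_u)_+-O(\epsilon\ell)-o(\ell)\}$, some line satisfies (7) and $X(T)\ge g'(T)-R_1$. This event belongs to $\mathcal F_T$.

*Phase 4: multiplying.* From the endpoint of one such line, use a tube with $n=k^+$, $r=n^{1/3}$ and $\alpha_i=-\beta i/n$. All the $\Phi_j$ are nonnegative, and $\Phi_n\ge\beta n/3\ge(1+\eta)L$. By (14), the tube contains more than $N$ lines with probability at least $e^{-o(\ell)}$.

Compared with keeping $X$ constant, these lines lose in $Y$ at most

$$(1+o(1))\frac{\beta n^2}{6\ell\tau}=\frac{(1+\eta)^2}{16}+o(1),$$

by (2). This gives (8). Since $\epsilon$ is arbitrary, the first claim follows.

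**Part 3.** Suppose that $X_u\ge p+\eta$, and let $k=\lfloor c_1\ell\rfloor$. For small $c_1>0$, a Gaussian tail bound and a union bound show that w.h.p. all descendants of $u$ keep $X\ge p$ for $k$ generations. They satisfy (7) meanwhile, since $g'\le p-1/R$.

The rest of $g$ is an $(R+1)$-route of level $p$. The $b^k$ descendants complete it independently, each with probability at least $e^{-o(\ell)}$, so w.h.p. one of them does. If $T$ falls within these $k$ generations, only Phase 4 is needed. Its length is then reduced by at most $k=o(L)$, which does not affect its conclusions. □

## D. PROOF OF PROPOSITION 4

Condition on $\mathcal F_s$, and consider the survivors with $X_u\ge g'(s)-1/\ell$. Among those with $X_u\ge p+\eta$, if there are any, the one with the largest $Y$ completes $g$ w.h.p. This settles the claim for all of them.

List the others by decreasing $Y$. Let $E_i$ be the event that the $i$-th lies on a line with $P(s)\ge p+3\eta$, and let $\pi_i$ be the probability that it completes $g$. Propositions 2 and 3 give $\mathrm{Prob}\{E_i\}\le e^{-\eta\ell/2}\pi_i$ for large $N$.

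The claim can fail only if some $E_i$ occurs while no earlier particle in the list completes $g$. Distinct subtrees are independent, so this has probability at most

$$e^{-\eta\ell/2}\sum_i\pi_i\prod_{j<i}(1-\pi_j)\le e^{-\eta\ell/2}.\qquad\square$$

## E. PROOF OF THEOREM 1: UPPER BOUND ON THE SPEED

By König's lemma there is an infinite line of survivors. Call the lexicographically first one the *spine*. In this appendix, $X,Y,m$ and $P$ refer to it.

A route *beats* the spine if $Y(t)-Y(s)$ is strictly smaller than the right-hand sides of (7) and (8) at all the grid times concerned. By (S), no survivor $u'$ at time $s$ with $Y_{u'}\ge Y(s)$ can complete such a route, since more than $N$ particles would survive.

Fix a block endpoint $T\ge\ell^2+3$ and set $s_-=T-1-\lfloor\ell^2\rfloor$. We work on the event that the steps are bounded by $D_0$ during $[s_--1,T+1]$.

**Part 1: a starting time.** We show that, with $K=2D_0+15$, w.h.p.

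$$P(s_0)\le X(s_0)+6\quad\text{for some grid time }s_0\in[T-K,T-1].\tag{15}$$

Call a grid time $s$ a *record* if $X(t)-t\le X(s)-s$ for all grid times $t\ge s$. Since $X(t)\le P(0)+\eta t$ and $P(0)<\infty$, there are infinitely many records.

Let $s\in[s_-,T-1]$ be a record. Choose $\alpha\in\tau^{-1}\mathbb Z$ with $1/\tau\le\alpha-X(s)\le2/\tau$, so that $X(t)\le\alpha+t-s$ for all $t\ge s$. The formula $g'(t)=\alpha+2(t-s)$ defines a $5$-route of level $\alpha+5$ on $[s,s+1]$, with control $w=1$. It gains at least $1/2$ on the spine and beats it.

By (3), $\alpha$ belongs to an $\mathcal F_s$-measurable list of polynomial size. We apply Proposition 4 to every $s$ and every $\alpha$ in the list. It follows that, w.h.p., all records in $[s_-,T-1]$ satisfy $P(s)\le X(s)+6$.

A maximizer of $X(t)-t$ over the grid times $t\ge s_-$ is a record. If it exceeds $T-1$, then $P(s_-)\ge X(s_-)+\ell^2/2$. Proposition 2, summed over the $N$ survivors at time $s_-$, excludes this w.h.p.

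Let $s_0$ be the last record in $[s_-,T-1]$, and let $s_1$ maximize $X(t)-t$ over the grid times $t>s_0$. Then $s_1$ is a record, so $s_1>T-1$. Comparing $s_1$ with $s_0+1/\tau$ gives

$$X(s_0)+6\ge X(s_1)-\eta(s_1-s_0)\ge X(s_0)-D_0-1+(1-\eta)(s_1-s_0).$$

Thus $s_1-s_0\le2D_0+14$, which proves (15).

**Part 2: a local inequality.** By (4), the function $Q(t)=P(t)+\int_0^t(m^{-2}-\eta)$ is nonincreasing. Define

$$\Delta_T=Q(T-K)-Q(T),\qquad\chi(r)=\min\{1,\max\{\eta,(2r)^{1/3}\}\},\qquad w(t)=\chi(T-t)\,m(t),$$

$$\Psi_T=\int_{T-1/2}^T\big[m-w-(T-t)(w^{-2}-m^{-2})\big]dt .$$

Note that $w\le m$, with equality for $t\le T-1/2$. We claim that w.h.p.

$$\Psi_T\le\frac1{16}+C\eta+\frac{\Delta_T}{8K}.\tag{16}$$

Here $C$, and the constants in $O(\eta)$ below, depend only on $b$.

Since $\Psi_T\le1/(2\eta)$, we may assume that $\Delta_T\le4K/\eta$. The oscillation of $P$ on $[s_0,T]$ is then at most $5K\eta^{-2}$. Let $q(t)$ be the value of $P$ at the right endpoint of the block containing $t$, rounded down to a multiple of $\eta$. Put

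$$G(t)=q(t)-5\eta-w(t)-\int_{s_0}^t(w^{-2}-m^{-2}+2\eta).$$

From (4) and $w\le m$ we obtain

$$G(t)\le P(s)-4\eta-w(t)-\int_s^t(w^{-2}+\eta),\qquad s_0\le s\le t\le T.\tag{17}$$

Let $g'$ be the largest $R$-Lipschitz function on $[s_0,T]$ with $g'\le G$ and $g'(s_0)\le G(s_0)-6$. The function $G$ is piecewise Lipschitz. Its oscillation, number of pieces and Lipschitz constants are bounded in terms of $\eta$ and $b$. We can therefore fix $R=R(\eta,b)$ so large that $\int(G-g')\le\eta$.

Also, $P-g'$ is bounded in terms of $\eta$ and $b$, independently of $R$. Enlarging $R$ if necessary, (17) shows that, for every grid time $s\in[s_0,T)$, the restriction of $g$ to $[s,T]$ is an $R$-route of some level

$$p\in\eta\mathbb Z\cap[P(s)-4\eta,\,P(s)-3\eta].$$

Integrating $G$ gives

$$g(T)-g(s_0)\ge\int_{s_0}^T(q-m)+\Psi_T-O(\eta).$$

On the other hand, summing (5) gives

$$Y(T)-Y(s_0)\le\int_{s_0}^T(q-m)+O(\eta).$$

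In the last bound, the differences of $P$ between block endpoints telescope. These differences and the first, incomplete block contribute $O(h\eta^{-2})=O(\eta)$.

Suppose that (16) fails, with $C$ large, and let $s$ maximize $Y-g$ over the grid times of $[s_0,T]$. Then

$$(Y-g)(s)-(Y-g)(T)>\tfrac1{16}+2\eta.$$

On $[T,T^+]$ we have $X\le P(T)+1$. Since $P(T)-g'(T)$ is bounded and $T^+-T\to0$, the restriction of $g$ to $[s,T]$ beats the spine.

Moreover, $X(s)\ge g'(s)-1/\ell$. For $s=s_0$ this follows from (15) and $G(s_0)\le P(s_0)$. For $s>s_0$, comparison with the preceding grid time gives $X(s)\ge g'(s)-R/\tau$.

The route and its level are determined by $s_0,s,p$ and the values of $m$ and $q$ on boundedly many blocks. The values of $p$ and $q$ lie within a bounded distance of $X(s)$. By (3), the route thus belongs to an $\mathcal F_s$-measurable list of polynomial size.

Apply Proposition 4 to all these lists. W.h.p., a failure of (16) would provide a survivor with $Y_{u'}\ge Y(s)$ that completes a route beating the spine. This is impossible, so (16) holds w.h.p.

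**Part 3: averaging.** Since $\Psi_T\le1/(2\eta)$ and $\Delta_T\ge0$, inequality (16) holds in expectation for large $N$, with $C+1$ in place of $C$. Fix such an $N$ and sum over the block endpoints $T\in[\ell^2+3,n]$, where $n\to\infty$.

We have $h\sum_T\Delta_T\le K(Q(0)-Q(n))$. Direct integration gives

$$\int_0^{1/2}(1-\chi)\,dr\ge\frac18-\eta,\qquad\int_0^{1/2}r(\chi^{-2}-1)\,dr\le\frac1{16}.$$

As $m$ is constant on blocks and $m\ge(3-m^{-2})/2$, it follows that

$$h\sum_T\Psi_T\ge\int_0^n\Big[\Big(\frac18-\eta\Big)m-\frac{m^{-2}}{16}\Big]-O_N(1)\ge\Big(\frac3{16}-2\eta\Big)n-\frac18\int_0^nm^{-2}-O_N(1).$$

Combining these estimates,

$$(1-O(\eta))\,n-O_N(1)\le E\Big[\int_0^nm^{-2}+Q(0)-Q(n)\Big]\le EP(0)-EX(n)+\eta n .$$

Proposition 2 gives $EP(0)<\infty$. Dividing by $n$ yields $\nu_N\le-1+O(\eta)$. Hence $\limsup_N\nu_N\le-1$. □

## F. PROOF OF THEOREM 1: LOWER BOUND ON THE SPEED

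Fix $\mu\in(0,1)$ and set

$$\gamma=\mu^{-2},\qquad\delta=\frac{1-\mu^4}{64},\qquad H=\frac{\mu^4}{16}+2\delta=\frac1{16}-2\delta,\qquad\delta_1=\min\Big\{\frac\mu2,\frac{\delta(\gamma-1)}{12}\Big\}.$$

Take $\eta$ sufficiently small in terms of $\mu$, and then $R$ sufficiently large. Let $n=\lfloor\ell^{3/4}\rfloor$ and $t_\pm=t_0\pm n$, where $t_0\ge n+1$ is an integer. We show that w.h.p.

$$B(t_-)-2B(t_0)+B(t_+)\ge-\gamma n^2-\ell^{5/4}.\tag{18}$$

**Part 1: a touching parabola.** Suppose that (18) fails and that the steps are bounded by $D_0$ during $[t_--1,t_+]$. Take a parabola $\Gamma$ with $\Gamma''=-\gamma$. Choose $\Gamma'(t_-)\in\mathbb Z$ so that the values of $B-\Gamma$ at $t_\pm$ differ by at most $n$. Then choose $\Gamma(t_-)\in(\ell\tau)^{-1}\mathbb Z$ so that

(a) the maximum of $B-\Gamma$ over the grid times of $[t_-,t_+]$ lies in $[0,1/(\ell\tau))$.

The failure of (18) forces $(B-\Gamma)(t_\pm)\le-\ell^{5/4}/3$. By (3),

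(b) all survivors at times $t_-$ and $t_+$ have $Y<\Gamma$.

The step bound and (3) place $\Gamma$ in an $\mathcal F_{t_-}$-measurable list of polynomial size. It therefore suffices to fix $\Gamma$ in this list and show that, w.h.p., (a) and (b) do not both hold. We do so in Parts 2–4, without conditioning on (a) or (b). Write

$$\tilde Y=Y-\Gamma,\qquad\tilde X=X-\Gamma',\qquad\tilde P=P-\Gamma'.$$

By (S) and (7), properties (a) and (b) imply

(c) no survivor $u$ at a time $s\in[t_-,t_+)$ completes a route $g$ on $[s,t_+]$ with $Y_u+g-g(s)\ge\Gamma$.

Since $\Gamma$ is concave, the increment of $\tilde Y$ over the generation ending at a grid time $s$ is at most $\tilde X(s)/\tau$. In particular, $\tilde X\ge0$ whenever $\tilde Y$ has just crossed a level upwards.

**Part 2: few particles cross the parabola.** For a grid time $s\in[t_-,t_+)$, let $U_s$ be the set of survivors with $\tilde Y\ge0$ and $\tilde X\ge0$. The parabola itself is a route on $[s,t_+]$ of level $\Gamma'(s)+1$, with control $w=1$.

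By Proposition 3, the members of $U_s$ complete it independently, each with probability at least $e^{-\ell-o(\ell)}$. A member with $\tilde X>2$ completes it w.h.p. Hence, w.h.p., (c) implies that for all such $s$,

$$|U_s|\le e^{2\ell}\quad\text{and}\quad\tilde X\le2\text{ on }U_s.\tag{19}$$

**Part 3: no survivor reaches height $H$.** Assume (a), (b) and (19). Suppose that a line of survivors reaches $\tilde Y\ge H$ in the window, for the first time at the grid time $T$. Extend it arbitrarily to an infinite line. Let $s\le T$ be the last grid time at which it crosses the level $\delta$ upwards. By (19), $\tilde Y(s)\le\delta+2/\tau$.

We first show that

$$\tilde P(r)>\mu-\delta_1\quad\text{at some grid time }r\in[s,T].\tag{20}$$

Assume the contrary. Then $\tilde X\le1$ on $[s,T]$, so incomplete blocks raise $\tilde Y$ by at most $2h$. Let $r_0<\dots<r_j$ be the block endpoints in $[s,T]$. Use the subscript $i$ for values at $r_i$, and let $m_i$ be the value of $m$ on $(r_i,r_{i+1}]$. By (4) and (5),

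$$\tilde Y_{i+1}-\tilde Y_i\le h(\tilde P_i-m_i+3\eta),\qquad\tilde P_{i+1}-\tilde P_i\le h(\gamma+\eta-m_i^{-2}).$$

Define

$$\theta_i=\min\{r_j-r_i,\mu^3/2\},\qquad V_i=\tilde Y_i+\theta_i(\tilde P_i-\mu),\qquad f(\theta)=\mu+\gamma\theta-\tfrac32(2\theta)^{1/3}.$$

The inequality $m+\theta m^{-2}\ge\frac32(2\theta)^{1/3}$ gives

$$V_{i+1}-V_i\le(h-\theta_i+\theta_{i+1})(\tilde P_i-\mu)+h\big(f(\theta_{i+1})+4\eta\big).$$

On $[0,\mu^3/2]$, the function $f$ decreases from $\mu$ to $0$, and its integral is $\mu^4/16$. If $\theta_{i+1}=\mu^3/2$, the right-hand side is at most $h(4\eta-\delta_1)\le0$. For the remaining indices the first term is nonpositive, and the second terms sum to at most $\mu^4/16+h+4\eta$.

Since $V_0\le\tilde Y_0$ and $V_j=\tilde Y_j$, we obtain

$$\tilde Y(T)\le\delta+2/\tau+\mu^4/16+3h+4\eta<H.$$

This contradiction proves (20).

Next, there is a grid time $r'\in[s,r]$ with $r-r'\le\eta$ and $\tilde X(r')\ge-1/\eta$. If $r-s\le\eta$, take $r'=s$. Otherwise, use $\tilde Y(r)-\tilde Y(r-\eta)\ge-1$. At this time $\tilde Y(r')\ge\delta$ and, by (4),

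$$\tilde P(r')\ge\mu-\delta_1-(\gamma+\eta)\eta\ge\mu-2\delta_1+3\eta.$$

We now build a route on $[r',t_+]$ of level $p=\Gamma'(r')+\mu-2\delta_1$. Put $t_1=6\delta_1/(\gamma-1)\le\delta/2$. Use the control $w=1$ up to time $r'+t_1$, and $w=\mu+\delta_1$ afterwards. Condition (6) reads

$$g'(t)-\Gamma'(t)\le\mu-2\delta_1-w(t)+\int_{r'}^t(\gamma-w^{-2}-1/R).$$

For large $R$, the right-hand side is at least $-1$ up to time $r'+t_1$, and at least $0$ afterwards.

Let $g'-\Gamma'$ start at $-1/\eta$, rise linearly to $-1$, and stay there until $r'+t_1$. Then let it rise linearly to $0$ and stay there. If the two ramps are steep enough, its total integral is at least $-2t_1\ge-\delta$.

Given $\Gamma$, this route depends only on $r'$, so we can apply Proposition 4 for every possible $r'$. W.h.p., it provides a survivor at time $r'$ with $\tilde Y\ge\delta$ that completes the route, contrary to (c). Hence, w.h.p., (a) and (b) imply that all survivors in the window have $\tilde Y<H$.

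**Part 4: the strip cannot hold $N$ particles.** Fix grid times $s\le t$ in the window. Condition on $\mathcal F_s$, and suppose that (19) holds at time $s$. For $u\in U_s$, we count its descendants at time $t$ whose lines keep $0\le\tilde Y\le H$ at the grid times of $[s,t]$. Put

$$j=(t-s)\tau,\qquad k=\lceil3L/\beta\rceil,\qquad j'=\min\{j,k\},\qquad z=\ell\,(X_u-\Gamma'(t)).$$

Then $0\le z\le\ell(2+2\gamma n)=o(L)$.

Let $S_i$ be the displacement of $Z$ after $i$ generations. Over its last $j'$ generations, a counted line loses at most $H$ in $\tilde Y$, so

$$\sum_{i=j-j'+1}^{j}(S_i+z)\ge-H\ell\tau .$$

By (10), the expected count is at most

$$e^{z+H\ell\tau/k}\,E\exp\Big\{\frac1k\sum_{i=j-j'+1}^{j}S_i-S_j\Big\}\le e^{z+H\ell\tau/k+\beta k/6}.$$

The inequality holds because the $i$-th step from the end has coefficient $-(1-i/k)_+$ in the exponent, whose variance is therefore at most $\beta k/3$. By (2), the bound equals

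$$N^{8H+1/2+o(1)}=N^{1-16\delta+o(1)}.$$

Sum over $t$, over the times $s$ at which (19) holds, and over $u\in U_s$. There are $N^{o(1)}$ terms, so by Markov's inequality the total count is w.h.p. smaller than $N$.

However, by (a) there is a grid time at which all $N$ survivors have $\tilde Y\ge0$. By (b), each of their lines has a last upward crossing of $0$ in the window, at which it belongs to some $U_s$. By Parts 2 and 3, all $N$ survivors are then counted. This contradiction proves (18).

**Part 5.** The left-hand side of (18) has a second moment that is polynomial in $\ell$, uniformly in $t_0$. Indeed, compare $B$ with the line of one survivor at time $t_+$. Proposition 1(i) then bounds the second difference by a polynomial in $\ell$ times the largest step modulus during $[t_--1,t_+]$.

By (18) and the Cauchy–Schwarz inequality, for large $N$,

$$E\big[B(t_0-n)-2B(t_0)+B(t_0+n)\big]\ge-\gamma n^2-\ell^{5/4}-1.$$

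Summing twice along the multiples of $n$ gives

$$EB(jn)\ge-\tfrac12(\gamma n^2+\ell^{5/4}+1)j^2-O_N(j).$$

Proposition 1(ii) implies that $EB(t)/t^2\to\nu_N/2$. Therefore $\nu_N\ge-\gamma-(\ell^{5/4}+1)/n^2$. Letting $N\to\infty$ and then $\mu\uparrow1$ gives $\liminf_N\nu_N\ge-1$. Together with Appendix E, this proves Theorem 1. □

## REFERENCES

[1] J. Bérard and J.-B. Gouéré. Brunet–Derrida behavior of branching-selection particle systems on the line. *Communications in Mathematical Physics*, 298:323–342, 2010.

[2] É. Brunet and B. Derrida. Shift in the velocity of a front due to a cutoff. *Physical Review E*, 56:2597–2604, 1997.

[3] P. Maillard. Speed and fluctuations of $N$-particle branching Brownian motion with spatial selection. *Probability Theory and Related Fields*, 166:1061–1173, 2016.

[4] P. Maillard and O. Zeitouni. Slowdown in branching Brownian motion with inhomogeneous variance. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 52:1144–1160, 2016.

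[5] B. Mallein. Maximal displacement of a branching random walk in time-inhomogeneous environment. *Stochastic Processes and their Applications*, 125:3958–4019, 2015. Numbering as in arXiv:1307.4496.

[6] B. Mallein. $N$-branching random walk with $\alpha$-stable spine. arXiv:1503.03762, 2015.

[7] J. Míguez. Analysis of a sequential Monte Carlo optimization methodology. In *Proceedings of the 16th European Signal Processing Conference*, Lausanne, 2008.

[8] J. Míguez. Analysis of a sequential Monte Carlo method for optimization in dynamical systems. *Signal Processing*, 90(5):1609–1622, 2010.

[9] J. Míguez, M. F. Bugallo, and P. M. Djurić. A new class of particle filters for random dynamical systems with unknown statistics. *EURASIP Journal on Advances in Signal Processing*, 2004(15):2278–2294, 2004.

[10] J. Míguez, D. Crisan, and P. M. Djurić. On the convergence of two sequential Monte Carlo methods for maximum a posteriori sequence estimation and stochastic global optimization. *Statistics and Computing*, 23:91–107, 2013.

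[11] M. Pain. Velocity of the $L$-branching Brownian motion. *Electronic Journal of Probability*, 21, 2016.

[12] Z. Shi. *Branching Random Walks*. Lecture Notes in Mathematics 2151. Springer, 2015.

[13] S. Xu, M. F. Bugallo, and P. M. Djurić. Maneuvering target tracking with simplified cost reference particle filters. In *Proceedings of IEEE ICASSP*, 2006.
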